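\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\nnz}{\mathrm{nnz}}
\providecommand{\keywords}[1]{\textbf{\textit{keywords:}} #1}
\allowdisplaybreaks
\begin{document}
\title{A Primal-Dual Incremental Method for Separable Convex Problems\\ with a Linear Rate that Depends Only on the Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $c^Tx+\sum_{i=1}^m h_i(A_ix-b_i)$ over $x\in\R^n$, where the $A_i$ are the rows of a matrix $A$ and the $h_i$ are arbitrary closed convex functions of one variable, accessed through their proximal maps. Linear programs and the constrained Lasso have this form. We assume that a primal-dual solution exists and that $\|A\|$ is known up to a constant factor. We give a deterministic method that reads the rows in cyclic order and reaches backward error $\epsilon$ in $b$ and $c$, relative to the size of the solution, in $\mathcal O(\kappa\log(1/\epsilon))$ cycles. Here $\kappa$ is $\|A\|$ times the largest norm of the inverse of a basis of $A$. Thus the rate does not depend on $b$, $c$ or the functions $h_i$, and it needs no smoothness, strong convexity or error bound. The multipliers are never stored, and the method keeps $\mathcal O(n\log^2(1/\epsilon))$ real numbers. For $\kappa\geq2$ and $\epsilon\leq1/\kappa$, the number of cycles is optimal, up to a constant factor, among zero-respecting cyclic methods.
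\end{abstract}
\keywords{Incremental Method; Primal-Dual Method; Linear Convergence; Linear Programming.}

\section{Introduction}\label{intro}
Many convex models have so many loss terms and constraints that the data can only be read block by block, in a fixed order. The cost of a method is then the number of cycles through the data and the memory carried from one block to the next. We study these costs for the problem
\begin{align}\label{p1}
\min_{x\in\R^n}\ F(x)\triangleq c^Tx+\sum_{i=1}^m h_i(A_ix-b_i),
\end{align}
where $A_i\in\R^{d_i\times n}$, $b_i\in\R^{d_i}$, and $h_i:\R^{d_i}\to\R\cup\{+\infty\}$ is proper, closed and convex. A conic constraint $A_ix-b_i\in-\mathcal K_i$ is obtained by taking $h_i$ to be the indicator function of $-\mathcal K_i$. We use the proximal map of $h_i$, but never that of $h_i(A_i\,\cdot-b_i)$. Our main case is the \emph{separable} one, in which $d_i=1$ for all $i$.

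Let $d\triangleq\sum_id_i$, let $A\in\R^{d\times n}$ and $b\in\R^d$ be the stacked data, and let $h(u)\triangleq\sum_ih_i(u_i)$. The saddle point form of \eqref{p1} is
\begin{align}\label{sp}
\min_{x\in\R^n}\max_{y\in\R^d}\ c^Tx+y^T(Ax-b)-h^*(y).
\end{align}
Our rate is expressed through the classical quantities
\begin{align}\label{chi}
\chi(A)\triangleq\max_I\|A_I^\dagger\|,\qquad \kappa(A)\triangleq\|A\|\,\chi(A)\geq1,
\end{align}
where $A_I$ ranges over the submatrices formed by $\mathrm{rank}(A)$ linearly independent rows and $\dagger$ denotes the pseudoinverse. If $A$ is square and nonsingular, then $\kappa(A)$ is its usual condition number.

\paragraph{Motivation.} A nonsingular linear system can be solved with $\mathcal O(\kappa(A)\log(1/\epsilon))$ products with $A$ and $A^T$, whatever its right-hand side. We ask whether this many cycles still suffice when the equations are replaced by inequalities and nonsmooth losses, and when there is no room for one multiplier per row. Two examples follow.

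\paragraph{Example 1.} (Linear programming) Let each $h_i$ be the indicator function of $(-\infty,0]$ or of $\{0\}$. Then \eqref{p1} is a linear program (LP) with $m$ constraints. If $A$ is totally unimodular, as in the dual of a transportation or network flow problem, then the inverse of every nonsingular square submatrix has entries in $\{0,\pm1\}$. Hence $\chi(A)\leq n$ and $\kappa(A)\leq n\sqrt{\nnz(A)}$, where $\nnz$ counts the nonzero entries.

\paragraph{Example 2.} (Constrained Lasso) Consider
\begin{align*}
\min_x\ \tfrac{\gamma}{2}\|Cx-v\|^2+\gamma_1\|x\|_1+\gamma_2\sum_{j=2}^n|x_j-x_{j-1}|\quad\mbox{s.t.}\quad -\ell\leq x_1\leq\dots\leq x_n\leq\ell.
\end{align*}
This is a separable instance of \eqref{p1}. Its matrix stacks $C$ and a matrix $E$ that consists of the identity and the first differences. Further linear constraints add rows to $E$. Hinge, quantile or logistic losses change only the functions $h_i$.

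\paragraph{Related work.} For nonsmooth finite sums with conic constraints, Jalilzadeh \cite{jal} proposed the cyclic primal-dual incremental gradient (PDIG) method, with the rate $\mathcal O(1/\sqrt K)$ after $K$ cycles. This improves on iterative regularization \cite{ky}. PDIG needs only subgradients of the objective components. Each of its steps touches two blocks of the multiplier, but all $d$ entries have to be kept between cycles. When proximal maps are available, the primal-dual hybrid gradient (PDHG) method has the rate $\mathcal O(1/K)$ \cite{cp}.

Linear rates for primal-dual methods are usually derived from strong convexity or from an error bound \cite{ahll,fercoq}. An error bound can fail for \eqref{p1}, as it does for $A=1$ and $h(u)=u^4$. For LPs it holds, but its constant depends on $b$ and $c$. For instance, Hinder's bound \cite{hinder} for restarted PDHG on totally unimodular LPs is $Hn^{2.5}\sqrt{\nnz(A)}$ matrix-vector products, up to a logarithmic factor, where $H$ is the largest absolute entry of the integer vectors $b$ and $c$.

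Complexity bounds governed by the matrix go back to Tardos \cite{tardos} and Vavasis and Ye \cite{vy} for LPs (see also \cite{dnv}), and to Hochbaum and Shanthikumar \cite{hs} for separable convex problems. These algorithms solve linear systems or LPs as subproblems. The closest work to ours is that of Cole, Hertrich, Tao and V\'egh \cite{chtv}. Their first-order LP method depends only logarithmically on $b$ and $c$. Its number of gradient steps is polynomial in the dimensions and in a circuit imbalance measure, which is closely related to $\chi(A)$. For least squares with widely varying weights, Bobrovnikova and Vavasis \cite{bv} gave an iterative method whose accuracy is insensitive to the weights. Iterative refinement for LPs \cite{gsw} also builds an accurate solution from rough ones, but the solutions of its correction problems can grow \cite{gn}. Finally, a streaming interior point method solves LPs in $\tilde{\mathcal O}(\sqrt n\log(1/\epsilon))$ passes with $\tilde{\mathcal O}(n^2)$ memory \cite{lsz}. That bound is not comparable with ours.

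\paragraph{Contribution.} We propose a primal-dual lattice (PDL) method. For every separable problem that has a primal-dual solution, it reaches backward error $\epsilon$ in $\mathcal O(\kappa(A)\log(1/\epsilon))$ cycles while storing $\mathcal O(n\log^2(1/\epsilon))$ numbers. If the multipliers may be stored, the same output is obtained with $\mathcal O(\kappa(A)\log^2(1/\epsilon))$ matrix-vector products. To our knowledge, this is the first proximal first-order method with a linear rate that holds uniformly over all convex functions $h_i$. Even for LPs, we know of no earlier first-order bound that is linear in $\kappa(A)$ and has no further dependence on the dimensions, $b$ or $c$. For totally unimodular LPs, it amounts to $\mathcal O(n\sqrt{\nnz(A)}\log^2(1/\epsilon))$ products.

The difficulty is that a pair $(x,y)$ with small residuals need not be near a solution, so it can be a poor starting point. Primal solutions are stable under changes of $b$ but not of $c$, and dual solutions are stable under changes of $c$ but not of $b$. We therefore take the two halves of each starting point from \emph{different} earlier problems. The point $x$ comes from a problem whose cost vector is already accurate enough, and $y$ comes from one whose right-hand side is. This arranges the subproblems in a square lattice, and all cells on an antidiagonal can share the same cycles.

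Several ingredients are known. Each cell is an inexact step of the proximal method of multipliers \cite{rock76}. Scaling costs and right-hand sides separately is familiar from network flows \cite{agot}. Recomputing the weights of the constraints from stored iterates is a standard streaming device \cite{akz}.

Section \ref{sec:assump} states the assumptions and proves the stability property. Section \ref{sec:rate} presents and analyzes PDL. Section \ref{sec:lower} gives lower bounds for zero-respecting methods, which also show that the result does not extend to second-order cones.

\section{Assumptions and definitions}\label{sec:assump}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\cond(C)$ for the ratio of the largest to the smallest singular value of $C$. The conjugate of $h$ is $h^*$, and $\prox_g(v)\triangleq\arg\min_u\{g(u)+\frac12\|u-v\|^2\}$. The map $\prox_{\sigma h^*}(v)=v-\sigma\,\prox_{h/\sigma}(v/\sigma)$ acts block by block. For a conic constraint, it is the projection onto the dual cone $\mathcal K_i^*$. A \emph{cycle} reads the blocks $(h_i,A_i,b_i)$ once, in the order $i=1,\dots,m$. Arithmetic is exact, and memory is counted in real numbers, excluding the block being read.

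\begin{definition}
A pair $(x,y)$ \emph{solves} $P(b',c')$ if $y\in\partial h(Ax-b')$ and $A^Ty+c'=0$.
\end{definition}
Such a pair is a saddle point of \eqref{sp} with $(b',c')$ in place of $(b,c)$. The matrix $A$ and the function $h$ are never perturbed.

\begin{definition}\label{def:ex}
A number $\chi>0$ is an \emph{exchange constant} for $(A,h)$ if the following holds. Whenever $(x^1,y^1)$ solves $P(b^1,c^1)$ and $(x^2,y^2)$ solves $P(b^2,c^2)$, some pair $(x,y)$ solves $P(b^2,c^1)$ and satisfies
$$\|x-x^1\|\leq\chi\|b^1-b^2\|,\qquad \|y-y^2\|\leq\chi\|c^1-c^2\|.$$
\end{definition}

\begin{assumption}\label{assump1} The following hold:\\
(a) Each $h_i$ is proper, closed and convex, and $\prox_{\sigma h_i^*}$ can be evaluated for all $\sigma>0$.\\
(b) Some pair $(x^*,y^*)$ solves $P(b,c)$, with $\|x^*\|\leq D$ and $\|y^*\|\leq B$, where $D,B>0$.\\
(c) $A\neq0$, and a number $a\geq\|A\|$ is given.\\
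(d) $\chi$ is an exchange constant for $(A,h)$.
\end{assumption}

We now show that part (d) is automatic for separable problems. We start from a known bound on weighted least squares, and recall its short proof.

\begin{lemma}\label{wls}\cite{bt,stewart}
Let $A$ have full column rank and let $W$ be a positive diagonal matrix. Then $M_W\triangleq(A^TWA)^{-1}A^TW$ satisfies $\|M_W\|\leq\chi(A)$.
\end{lemma}
\begin{proof}
Let $A^{(j)}$ be $A$ with its $j$th column replaced by a vector $v$. By Cramer's rule and the Cauchy--Binet formula,
$$(M_Wv)_j=\frac{\det(A^TWA^{(j)})}{\det(A^TWA)}=\frac{\sum_I\theta_I\,(A_I^{-1}v_I)_j}{\sum_I\theta_I},\qquad \theta_I\triangleq\det(A_I)^2\prod_{i\in I}W_{ii},$$
where $I$ ranges over the sets of $n$ independent rows. So $M_Wv$ is a convex combination of vectors of norm at most $\chi(A)\|v\|$.
\end{proof}

The next lemma is in the spirit of the existence theorems of monotropic programming \cite{rock84} and the proximity theorems of \cite{dnv,hs}. We prove the form that we need.

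\begin{lemma}\label{exch}
Suppose that $A\neq0$, all $d_i=1$, and all $h_i$ are proper, closed and convex.\\
(a) $\chi(A)$ is an exchange constant.\\
(b) Suppose also that $A$ stacks two matrices $C$ and $E$, where $C$ has full column rank, $\|C\|=\|E\|$, and $h_i(u)=\gamma u^2/2$ on all rows of $C$ for one $\gamma>0$. Then $\sqrt2\,\cond(C)\,\chi(E)$ is an exchange constant.
\end{lemma}
\begin{proof}
(a) The vectors $c^1$ and $c^2$ lie in the row space of $A$, and adding an element of $\ker A$ to $x$ preserves solutions. We may therefore work in orthonormal coordinates on the row space, and add the kernel component of $x^1$ to $x$ at the end. This does not change $\chi(A)$. So assume that $A$ has full column rank.

Let $G_i\subset\R^2$ be the graph of $\partial h_i$. For $\delta\in(0,1)$, define
$$G_i^\delta\triangleq\{(u+\delta\eta,\ \eta+\delta u):(u,\eta)\in G_i\}.$$
The first coordinate takes every real value, because $\prox_{\delta h_i}$ is defined everywhere. For two distinct points of $G_i$, the differences satisfy $\Delta u\,\Delta\eta\geq0$, and hence
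$$\delta\leq\frac{\Delta\eta+\delta\Delta u}{\Delta u+\delta\Delta\eta}\leq\frac1\delta.$$
Thus $G_i^\delta$ is the graph of a function $\psi_i:\R\to\R$ whose difference quotients lie in $[\delta,1/\delta]$. Let $\psi$ apply these functions coordinatewise, and let $P_\delta(b',c')$ denote the system
$$y=\psi(Ax-b'),\qquad A^Ty+c'=0.$$
This is the optimality condition of a differentiable, strongly convex function of $x$. Hence it has a unique solution for every $(b',c')$.

Compare the solutions for two sets of data. Their differences satisfy
\begin{align}\label{secant}
\Delta y=W(A\Delta x-\Delta b),\qquad A^T\Delta y=-\Delta c,
\end{align}
where $W$ is diagonal and $W_{ii}>0$ is a difference quotient of $\psi_i$. If $\Delta c=0$, then \eqref{secant} gives $\Delta x=M_W\Delta b$. If $\Delta b=0$, it gives $\Delta y=-M_W^T\Delta c$. By Lemma \ref{wls},
\begin{align}\label{lip}
\|\Delta x\|\leq\chi(A)\|\Delta b\|\ \mbox{ if }\Delta c=0,\qquad \|\Delta y\|\leq\chi(A)\|\Delta c\|\ \mbox{ if }\Delta b=0.
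\end{align}

Now take two pairs as in Definition \ref{def:ex}. For $k=1,2$, put
$$u^k\triangleq Ax^k-b^k,\qquad b^k_\delta\triangleq b^k-\delta y^k,\qquad c^k_\delta\triangleq c^k-\delta A^Tu^k.$$
Then $(x^k,y^k+\delta u^k)$ solves $P_\delta(b^k_\delta,c^k_\delta)$. Let $(x_\delta,y_\delta)$ solve $P_\delta(b^2_\delta,c^1_\delta)$. By \eqref{lip},
\begin{align}\label{mixed}
\|x_\delta-x^1\|\leq\chi(A)\|b^1_\delta-b^2_\delta\|,\qquad \|y_\delta-y^2-\delta u^2\|\leq\chi(A)\|c^1_\delta-c^2_\delta\|.
\end{align}
So $(x_\delta,y_\delta)$ is bounded, and it converges to some $(x,y)$ along a sequence $\delta\to0$. With $u_\delta\triangleq Ax_\delta-b^2_\delta$, the point
$$(1-\delta^2)^{-1}\,(u_\delta-\delta y_\delta,\ y_\delta-\delta u_\delta)$$
belongs to the graph of $\partial h$, which is closed. Hence $y\in\partial h(Ax-b^2)$. Also $A^Ty+c^1=0$, and the required inequalities are the limits of \eqref{mixed}.

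(b) On the rows of $C$, every $\psi_i$ is linear with the same slope $w=(\gamma+\delta)/(1+\delta\gamma)$. By the proof of (a), it suffices to bound $\|M_W\|$ for $W=\mathrm{diag}(w\mathbf I,W_E)$. The vector $z=M_W(v_0,v_1)$ minimizes
$$w\|Cz-v_0\|^2+\|W_E^{1/2}(Ez-v_1)\|^2.$$
If $v_1=0$, the normal equations give $\|Cz\|^2\leq\langle Cz,v_0\rangle$. Therefore $\|z\|\leq\cond(C)\|v_0\|/\|E\|\leq\cond(C)\chi(E)\|v_0\|$. If $v_0=0$, then Lemma \ref{wls}, applied on the row space of $E$, gives a minimizer $z'$ of the second term with $\|z'\|\leq\chi(E)\|v_1\|$. The optimality of $z$ forces $\|Cz\|\leq\|Cz'\|$, so $\|z\|\leq\cond(C)\chi(E)\|v_1\|$. The claim follows by linearity.
\end{proof}

In Example 2, the normalization $\|C\|=\|E\|$ is achieved by rescaling $C$, $v$ and $\gamma$. The matrix $E$ is totally unimodular and $\|E\|\leq\sqrt5$. So if $C$ has full column rank, part (b) gives an exchange constant with $\|A\|\chi\leq5n\,\cond(C)$.

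\section{Convergence analysis}\label{sec:rate}
We first describe one step of the method. Fix an integer $N\geq1$. A step receives a center $(\bar x,\bar y)$, data $(\bar b,\bar c)$ and a weight $\omega>0$. It sets
\begin{align}\label{steps}
\sigma\triangleq\frac{N\omega}{a},\qquad\lambda\triangleq\frac{a\omega}{N},
\end{align}
and works with the augmented Lagrangian and its regularization,
\begin{align*}
\phi(x)&\triangleq\bar c^Tx+\max_y\Big\{y^T(Ax-\bar b)-h^*(y)-\tfrac1{2\sigma}\|y-\bar y\|^2\Big\},\\
\Phi(x)&\triangleq\phi(x)+\tfrac\lambda2\|x-\bar x\|^2.
\end{align*}
The maximizer is $Y(x)\triangleq\prox_{\sigma h^*}(\bar y+\sigma(Ax-\bar b))$, and $\nabla\phi(x)=\bar c+A^TY(x)$. The function $\Phi$ is $\lambda$-strongly convex, and its gradient is Lipschitz with constant $\sigma a^2+\lambda=\lambda(N^2+1)$.

Starting from $\bar x$, the step applies to $\Phi$ first $3N$ iterations of the accelerated gradient method and then $3N$ iterations of OGM-G \cite{kf}. We call this the \emph{inner routine}. It evaluates $6N$ gradients and returns a point $x^+$. The other outputs of the step are
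\begin{align}\label{out}
y^+\triangleq Y(x^+),\qquad b^+\triangleq\bar b+\frac{y^+-\bar y}{\sigma},\qquad c^+\triangleq-A^Ty^+.
\end{align}

PDL performs one step for each cell $(s,t)\in\{1,\dots,T\}^2$. The outputs of that step are denoted by $(x_{s,t},y_{s,t},b_{s,t},c_{s,t})$, and its inputs are
\begin{align}\label{lattice}
(\bar x,\bar c)=(x_{s-1,t},c_{s-1,t}),\qquad(\bar y,\bar b)=(y_{s,t-1},b_{s,t-1}),\qquad\omega=\frac BD\,16^{s-t}.
\end{align}
On the boundary, $(x_{0,t},c_{0,t})=(0,c)$ and $(y_{s,0},b_{s,0})=(0,b)$. We write $\sigma_{s,t}$ and $\lambda_{s,t}$ for the parameters \eqref{steps} of the cell. Algorithm \ref{alg1} implements this recursion without storing any vector of length $d$.

\begin{algorithm}[htbp]
\caption{Primal-Dual Lattice (PDL) method}\label{alg1}
{\bf input:} integers $T,N\geq1$, a bound $a$, the ratio $B/D$; let $(x_{0,t},c_{0,t})\gets(0,c)$ for all $t$\\
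{\bf for} $r=2,\dots,2T$ {\bf do}\\
\mbox{}\quad call the cells with $s+t=r$ active, and start the inner routine of each at $x_{s-1,t}$;\\
\mbox{}\quad{\bf for} $k=1,\dots,6N+1$ {\bf do}\\
\mbox{}\qquad for each active cell, $z_{s,t}\gets$ the $k$th query of its routine (its output if $k=6N+1$), $g_{s,t}\gets0$;\\
\mbox{}\qquad{\bf for} $i=1,\dots,m$, and for each active cell $(s,t)$ {\bf do}\\
\mbox{}\qquad\quad $(\eta,\beta)\gets(0,b_i)$;\\
\mbox{}\qquad\quad{\bf for} $j=1,\dots,t-1$ {\bf do}\\
\mbox{}\qquad\qquad $\eta'\gets\prox_{\sigma_{s,j}h_i^*}\big(\eta+\sigma_{s,j}(A_ix_{s,j}-\beta)\big)$; \ $\beta\gets\beta+(\eta'-\eta)/\sigma_{s,j}$; \ $\eta\gets\eta'$;\\
\mbox{}\qquad\quad{\bf end for}\\
\mbox{}\qquad\quad $g_{s,t}\gets g_{s,t}+A_i^T\prox_{\sigma_{s,t}h_i^*}\big(\eta+\sigma_{s,t}(A_iz_{s,t}-\beta)\big)$;\\
\mbox{}\qquad{\bf end for}\\
\mbox{}\qquad{\bf if} $k\leq6N$, give each routine its gradient $c_{s-1,t}+g_{s,t}+\lambda_{s,t}(z_{s,t}-x_{s-1,t})$;\\
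\mbox{}\quad{\bf end for}\\
\mbox{}\quad $(x_{s,t},c_{s,t})\gets(z_{s,t},-g_{s,t})$ for each active cell;\\
{\bf end for}\\
{\bf output:} $x_{T,T}$
\end{algorithm}

Our main result bounds the error and the cost of PDL.

\begin{theorem}\label{th1}
Suppose Assumption \ref{assump1} holds, and let $T\geq1$ and $N\geq90a\chi$ be integers. Let $(\hat x,\hat y,\hat b,\hat c)$ be the outputs of the cell $(T,T)$.\\
(a) The pair $(\hat x,\hat y)$ solves $P(\hat b,\hat c)$, and
$$\|\hat b-b\|\leq4^{-T}D/\chi,\qquad\|\hat c-c\|\leq4^{-T}B/\chi.$$
(b) There is a point $\tilde x$ with $\|\hat x-\tilde x\|\leq4^{-T}D$ and $F(\tilde x)-F(x^*)\leq5\cdot2^{-T}BD/\chi$.\\
(c) Algorithm \ref{alg1} computes $\hat x$ in $(2T-1)(6N+1)$ cycles and stores $\mathcal O(nT^2+\max_id_i)$ numbers. Alternatively, $(\hat x,\hat y)$ can be computed with $T^2(6N+1)$ applications of each of $A$, $A^T$ and a proximal map of $h^*$, storing $\mathcal O(nT+d)$ numbers.\\
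If all $d_i=1$, then Assumption \ref{assump1}(d) holds with $\chi=\chi(A)$, so $N=\mathcal O(\kappa(A))$ suffices when $a=\mathcal O(\|A\|)$.
\end{theorem}

The next corollary restates this in terms of suboptimality and infeasibility.

\begin{corollary}\label{cor1}
(a) In the setting of Theorem \ref{th1}, suppose that $h_i$ is the indicator function of a closed convex cone $-\mathcal K_i$ for $i\in J$. Let $f$ be the sum of the other terms of $F$, and suppose that $f$ is $L$-Lipschitz on the points within distance $D$ of the feasible set. Then
$$|f(\hat x)-f(x^*)|\leq4^{-T}LD+5\cdot2^{-T}\frac{BD}{\chi},\qquad\Big(\sum_{i\in J}\dist_{-\mathcal K_i}(A_i\hat x-b_i)^2\Big)^{1/2}\leq4^{-T}\frac D\chi.$$
(b) Consider an LP as in Example 1, with nonzero $A$, $b$ and $c$ and a finite optimal value $f^*$. Run PDL with $a\geq\|A\|$, $B/D=\|c\|/\|b\|$ and $N\geq90a\chi(A)$. Then $(\hat x,\hat y)$ is an optimal primal-dual pair for the data $(A,\hat b,\hat c)$, and
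$$\|\hat b-b\|\leq4^{-T}\|b\|,\qquad\|\hat c-c\|\leq4^{-T}\|c\|,\qquad|c^T\hat x-f^*|\leq6\cdot2^{-T}\chi(A)\|b\|\|c\|.$$
\end{corollary}

The proof of Theorem \ref{th1} uses two lemmas. The first quotes the known guarantees of the inner routine, and the second analyzes a single step.

\begin{lemma}\label{inner}\cite{beck,kf}
Let $\Phi$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $w$.\\
(a) With $M$ gradients, the accelerated gradient method started at $z$ returns $z'$ such that $\Phi(z')-\Phi(w)\leq2\Lambda\|z-w\|^2/M^2$.\\
(b) With $M$ gradients, OGM-G started at $z'$ returns $z''$ such that $\|\nabla\Phi(z'')\|^2\leq4\Lambda(\Phi(z')-\Phi(w))/M^2$.\\
Both methods keep $\mathcal O(1)$ vectors, and their coefficients depend only on $\Lambda$, $M$ and the iteration counter.
\end{lemma}
Running the two methods one after the other, as suggested in \cite{nggd}, gives $\|\nabla\Phi(z'')\|\leq3\Lambda\|z-w\|/M^2$.

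\begin{lemma}\label{step}
Suppose Assumptions \ref{assump1}(a) and \ref{assump1}(c) hold. Let $(x^\circ,y^\circ)$ solve $P(\bar b,\bar c)$, with $\|\bar x-x^\circ\|\leq R$ and $\|\bar y-y^\circ\|\leq S$ for some $R,S>0$. Then the step with weight $\omega=S/R$ produces a pair $(x^+,y^+)$ that solves $P(b^+,c^+)$, and
$$\|b^+-\bar b\|\leq\frac{5aR}{N},\qquad\|c^+-\bar c\|\leq\frac{4aS}{N},\qquad\|x^+-\bar x\|\leq3R.$$
\end{lemma}
\begin{proof}
For every $x$, the optimality condition that defines $Y(x)$ is
\begin{align}\label{opt}
Ax-\bar b-\frac{Y(x)-\bar y}{\sigma}\in\partial h^*(Y(x)).
\end{align}
At $x=x^+$, this says that $y^+\in\partial h(Ax^+-b^+)$. By \eqref{out}, the pair $(x^+,y^+)$ therefore solves $P(b^+,c^+)$.

We also have $Ax^\circ-\bar b\in\partial h^*(y^\circ)$ and $A^T(Y(x)-y^\circ)=\nabla\phi(x)$. So \eqref{opt} and the monotonicity of $\partial h^*$ give
$$\langle Y(x)-y^\circ,Y(x)-\bar y\rangle\leq\sigma\langle\nabla\phi(x),x-x^\circ\rangle.$$
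Twice the left side equals $\|Y(x)-y^\circ\|^2+\|Y(x)-\bar y\|^2-\|\bar y-y^\circ\|^2$. Hence, for every $x$,
\begin{align}\label{key}
\|Y(x)-\bar y\|^2\leq S^2+2\sigma\langle\nabla\phi(x),x-x^\circ\rangle.
\end{align}

Let $w$ minimize $\Phi$, so that $\nabla\phi(w)=\lambda(\bar x-w)$. Note that $\sigma\lambda=S^2/R^2$ and
$$2\langle\bar x-w,w-x^\circ\rangle=\|\bar x-x^\circ\|^2-\|\bar x-w\|^2-\|w-x^\circ\|^2\leq R^2-\|\bar x-w\|^2.$$
Thus \eqref{key} at $x=w$ gives $0\leq2S^2-(S^2/R^2)\|\bar x-w\|^2$, that is, $\|\bar x-w\|\leq\sqrt2R$. Lemma \ref{inner} with $M=3N$ and $\Lambda=\lambda(N^2+1)\leq2\lambda N^2$ now yields
$$\|\nabla\Phi(x^+)\|\leq\frac{3\cdot2\lambda N^2\cdot\sqrt2R}{9N^2}\leq\lambda R.$$
By strong convexity, $\|x^+-w\|\leq R$. Consequently,
$$\|x^+-\bar x\|\leq(1+\sqrt2)R,\qquad\|x^+-x^\circ\|\leq(2+\sqrt2)R,\qquad\|\nabla\phi(x^+)\|\leq(2+\sqrt2)\lambda R.$$
The first inequality gives the bound on $x^+$. The last gives the bound on $c^+$, since $c^+-\bar c=-\nabla\phi(x^+)$ and $\lambda R=aS/N$. Finally, \eqref{key} at $x=x^+$ gives
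$$\|y^+-\bar y\|^2\leq\big(1+2(2+\sqrt2)^2\big)S^2\leq25S^2,$$
so $\|b^+-\bar b\|\leq5S/\sigma=5aR/N$.
\end{proof}

\paragraph{Proof of Theorem \ref{th1}.}
(a) For $s,t\geq0$, define
$$p_{s,t}\triangleq2^{t-3s}D/\chi,\qquad q_{s,t}\triangleq2^{s-3t}B/\chi.$$
Each tolerance shrinks by a factor $8$ in one direction of the lattice and grows by a factor $2$ in the other. The growth leaves room for the error of each new step. We prove by induction on $s+t$ that, for $1\leq s,t\leq T$, the pair $(x_{s,t},y_{s,t})$ solves $P(b_{s,t},c_{s,t})$ and
\begin{align}\label{inv}
\|b_{s,t}-b\|\leq p_{s,t},\qquad\|c_{s,t}-c\|\leq q_{s,t},\qquad\|x_{s,t}-x_{s-1,t}\|\leq27\chi p_{s,t}.
\end{align}

Fix a cell $(s,t)$ with inputs \eqref{lattice}, and abbreviate $p=p_{s,t}$ and $q=q_{s,t}$. By the induction hypothesis or the boundary values,
\begin{align}\label{half}
\|\bar b-b\|\leq p_{s,t-1}=p/2,\qquad\|\bar c-c\|\leq q_{s-1,t}=q/2.
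\end{align}
Let $(x^1,y^1,b^1,c^1)$ be the outputs of the cell $(s-1,t)$ if $s>1$, and $(x^*,y^*,b,c)$ if $s=1$. Let $(x^2,y^2,b^2,c^2)$ be the outputs of the cell $(s,t-1)$ if $t>1$, and $(x^*,y^*,b,c)$ if $t=1$. In all cases $(x^k,y^k)$ solves $P(b^k,c^k)$, and we have $c^1=\bar c$ and $b^2=\bar b$. Moreover,
\begin{align}\label{eight}
\|\bar x-x^1\|+\chi\|b^1-b\|\leq\chi p_{s-1,t}=8\chi p,\qquad\|\bar y-y^2\|+\chi\|c^2-c\|\leq\chi q_{s,t-1}=8\chi q.
\end{align}
Indeed, if $s>1$, then $\bar x=x^1$ and the first inequality is part of \eqref{inv}. If $s=1$, its left side is $\|x^*\|\leq D\leq\chi p_{0,t}$. The second inequality follows in the same way.

By Definition \ref{def:ex}, some pair $(x^\circ,y^\circ)$ solves $P(\bar b,\bar c)$ with $\|x^\circ-x^1\|\leq\chi\|b^1-\bar b\|$ and $\|y^\circ-y^2\|\leq\chi\|\bar c-c^2\|$. Combining this with \eqref{half} and \eqref{eight}, we obtain
\begin{align*}
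\|\bar x-x^\circ\|&\leq\|\bar x-x^1\|+\chi\|b^1-b\|+\chi\|b-\bar b\|\leq9\chi p,\\
\|\bar y-y^\circ\|&\leq\|\bar y-y^2\|+\chi\|c^2-c\|+\chi\|c-\bar c\|\leq9\chi q.
\end{align*}
Put $R=9\chi p$ and $S=9\chi q$. Then $S/R=(B/D)16^{s-t}$ is the weight in \eqref{lattice}, so Lemma \ref{step} applies. It shows that $(x_{s,t},y_{s,t})$ solves $P(b_{s,t},c_{s,t})$ and that $\|x_{s,t}-x_{s-1,t}\|\leq27\chi p$. Since $N\geq90a\chi$, it also gives
$$\|b_{s,t}-b\|\leq\frac p2+\frac{45a\chi p}{N}\leq p,\qquad\|c_{s,t}-c\|\leq\frac q2+\frac{36a\chi q}{N}\leq q.$$
This completes the induction, and part (a) is the case $s=t=T$.

(b) Apply Definition \ref{def:ex} with $(\hat x,\hat y)$ as the first pair and $(x^*,y^*)$ as the second. We obtain a solution $(\tilde x,\tilde y)$ of $P(b,\hat c)$ with $\|\tilde x-\hat x\|\leq\chi\|\hat b-b\|\leq4^{-T}D$. By \eqref{inv},
$$\|\hat x\|\leq\sum_{s=1}^T27\cdot2^{T-3s}D\leq4\cdot2^TD,$$
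so $\|\tilde x-x^*\|\leq(4^{-T}+4\cdot2^T+1)D\leq5\cdot2^TD$. The point $\tilde x$ minimizes $F(x)+(\hat c-c)^Tx$. Therefore
$$F(\tilde x)-F(x^*)\leq\|\hat c-c\|\,\|\tilde x-x^*\|\leq5\cdot2^{-T}BD/\chi.$$

(c) The updates of $y$ and $b$ in \eqref{out} act block by block. By induction on $j$, after the $j$th iteration of the innermost loop of Algorithm \ref{alg1}, the vectors $\eta$ and $\beta$ are the $i$th blocks of $y_{s,j}$ and $b_{s,j}$. Hence $g_{s,t}=A^TY(z_{s,t})$ at the end of a cycle, where $Y$ is the map of the cell $(s,t)$. So the algorithm supplies the correct gradients and the correct vector $c_{s,t}$.

Every cell used by an active cell lies on an earlier antidiagonal. There are $2T-1$ antidiagonals, and each takes $6N+1$ cycles. The algorithm keeps $\mathcal O(1)$ vectors of length $n$ per cell, and $\mathcal O(1)$ vectors of length $d_i$ while it reads block $i$.

For the alternative, process the cells in lexicographic order. Keep the current vectors $y_{s,t-1}$ and $b_{s,t-1}$ and, for each $t$, the most recent pair $(x_{s,t},c_{s,t})$. Each cell then needs $6N+1$ evaluations of $A^TY(\cdot)$. The last assertion of the theorem is Lemma \ref{exch}(a). \qed

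\paragraph{Proof of Corollary \ref{cor1}.}
(a) Since $F(\tilde x)$ is finite, the point $\tilde x$ is feasible and $0\leq f(\tilde x)-f(x^*)\leq5\cdot2^{-T}BD/\chi$. Also $|f(\hat x)-f(\tilde x)|\leq4^{-T}LD$. The second bound holds because $A_i\hat x-\hat b_i\in-\mathcal K_i$ for $i\in J$.

(b) By LP duality, some pair $(x',y')$ solves $P(b,c)$. Since $h$ is the indicator function of a cone, $(0,y')$ solves $P(0,c)$ and $(x',0)$ solves $P(b,0)$. Lemma \ref{exch}(a), applied to these two pairs, gives a solution of $P(b,c)$ with $\|x^*\|\leq\chi(A)\|b\|$ and $\|y^*\|\leq\chi(A)\|c\|$. Take these bounds as $D$ and $B$, and use Theorem \ref{th1}(a) and part (a) with $L=\|c\|$. \qed

\paragraph{Choice of the parameters.} The bounds $D$ and $B$ enter the algorithm only through their ratio. Any positive ratio is admissible, since either bound may be enlarged. For separable problems, $\chi(A)$ need not be known in order to obtain a small backward error. The norms $\|\hat b-b\|$ and $\|\hat c-c\|$ can be evaluated in the last cycle. One can therefore run PDL with $N=1,2,4,\dots$ until they are at most $4^{-T}aD$ and $4^{-T}aB$, or, for an LP, at most $4^{-T}\|b\|$ and $4^{-T}\|c\|$. Since $a\chi(A)\geq1$, this happens at the latest when $N\geq90a\chi(A)$. The total is still $\mathcal O(a\chi(A)T)$ cycles.

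\section{Lower bounds}\label{sec:lower}
We now check that Theorem \ref{th1} has the right order and that separability matters. The argument is the classical chain construction \cite{as,nes}, with the constraints listed in reverse order. We use feasibility problems, so $c=0$ and each $h_i$ is the indicator function of a cone.

For such a problem, define the \emph{reached} coordinates as follows. Initially no coordinate is reached. When block $i$ is read, the coordinates that occur in $A_i$ become reached if $b_i\neq0$ or if one of them is already reached. A cyclic method is \emph{zero-respecting} if its output is supported on the reached coordinates. Its memory and its work per block are unrestricted. PDL has this property. So do PDHG and cyclic projections when they are started at zero.

\begin{theorem}\label{th2}
Let $K\geq1$, and let $x$ denote the output of a zero-respecting method after $K$ cycles.\\
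(a) For every $\kappa\geq2$, there is a nonsingular linear system with $\kappa(A)\leq\kappa$ on which
$$\|Ax-b\|\geq\kappa^{-1/2}e^{-2K/(\kappa-1)}\|b\|.$$
Hence guaranteeing a relative residual $\epsilon\leq1/\kappa$ requires $K\geq\frac\kappa8\ln\frac1\epsilon$.\\
(b) There is a problem with one linear equation and $K$ two-dimensional second-order cone constraints that has $\kappa(A)=\sqrt2$ and a feasible point of norm $D$, and on which $\dist_{-\mathcal K}(Ax-b)\geq D/(\sqrt2(K+1))$, where $\mathcal K=\prod_i\mathcal K_i$.
\end{theorem}
\begin{proof}
Let $n=K+1$.

(a) Put $\rho=(\kappa-1)/(\kappa+1)$. List the equations $x_j-\rho x_{j-1}=0$ for $j=n,n-1,\dots,2$, followed by $x_1=1$. Then $\|b\|=1$, $\|A\|\leq1+\rho$ and $\|A^{-1}\|\leq1/(1-\rho)$, so $\kappa(A)\leq\kappa$. After $k$ cycles, only the coordinates $1,\dots,k$ are reached. Hence $x_n=0$. The residuals $e_1=x_1-1$ and $e_j=x_j-\rho x_{j-1}$ therefore satisfy $\sum_j\rho^{n-j}e_j=-\rho^K$. By the Cauchy--Schwarz inequality, $\|e\|\geq\rho^K\sqrt{1-\rho^2}$. The first claim follows from $1-\rho^2\geq1/\kappa$ and $1/\rho\leq e^{2/(\kappa-1)}$. If $\|e\|\leq\epsilon\leq1/\kappa$, it gives $K\geq\frac{\kappa-1}{2}\ln\frac1{\epsilon\sqrt\kappa}\geq\frac\kappa8\ln\frac1\epsilon$.

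(b) List the constraints $|x_{j-1}|\leq x_j$ for $j=n,n-1,\dots,2$, followed by $x_1=1$. The block of a cone constraint selects the coordinates $(x_{j-1},x_j)$. The rows of $A$ are then coordinate vectors, each occurring at most twice, so $\chi(A)=1$ and $\|A\|=\sqrt2$. The all-ones vector is feasible and has norm $D=\sqrt n$. As before, $x_n=0$. Let $e_1=|x_1-1|$, and let $e_j$ be the distance from $(x_{j-1},x_j)$ to the cone. Then $x_{j-1}-x_j\leq\sqrt2e_j$, and summing gives $1\leq\sqrt2\sum_je_j\leq\sqrt{2n}\,\|e\|$. Thus $\|e\|\geq D/(\sqrt2\,n)$.
\end{proof}

The order $1/K$ in part (b) is attained by a single cell, for arbitrary blocks and without Assumption \ref{assump1}(d). Indeed, for $T=1$, Lemma \ref{step} applies with $R=D$ and $S=B$. It gives $\|\hat b-b\|\leq5aD/N$ and $\|\hat c-c\|\leq4aB/N$ after $6N+1$ cycles, with memory $\mathcal O(n+\max_id_i)$.

\section{Concluding remarks}
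For separable convex problems with a primal-dual solution and computable proximal maps, we obtained a linear rate that is determined by the matrix alone, using memory that does not grow with the number of rows. The number of cycles has the same order as the classical bound for a linear system with the same $\kappa(A)$.

The result has limits. Like other Hoffman-type constants, $\chi(A)$ can be exponentially large for unstructured matrices. The analysis assumes exact arithmetic, the constants are not optimized, and we report no numerical experiments. Objective components that are available only through subgradients, as in \cite{jal}, are not covered. We do not know whether the number of matrix-vector products can be reduced to $\mathcal O(\kappa(A)\log(1/\epsilon))$, or the memory to $\mathcal O(n)$.

\begin{thebibliography}{99}
\bibitem{agot} Ahuja, R.K., Goldberg, A.V., Orlin, J.B., Tarjan, R.E.: Finding minimum-cost flows by double scaling. Mathematical Programming \textbf{53}, 243--266 (1992)

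\bibitem{ahll} Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Mathematical Programming \textbf{201}, 133--184 (2023)

\bibitem{as} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems (2015)

\bibitem{akz} Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)

\bibitem{beck} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences \textbf{2}(1), 183--202 (2009)

\bibitem{bt} Ben-Tal, A., Teboulle, M.: A geometric property of the least squares solution of linear equations. Linear Algebra and its Applications \textbf{139}, 165--170 (1990)

\bibitem{bv} Bobrovnikova, E.Y., Vavasis, S.A.: Accurate solution of weighted least squares by iterative methods. SIAM Journal on Matrix Analysis and Applications \textbf{22}(4), 1153--1174 (2001)

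\bibitem{cp} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision \textbf{40}(1), 120--145 (2011)

\bibitem{chtv} Cole, R., Hertrich, C., Tao, Y., V\'egh, L.A.: A first order method for linear programming parameterized by circuit imbalance. In: Integer Programming and Combinatorial Optimization (2024)

\bibitem{dnv} Dadush, D., Natura, B., V\'egh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In: IEEE Symposium on Foundations of Computer Science (2020)

\bibitem{fercoq} Fercoq, O.: Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. Open Journal of Mathematical Optimization \textbf{4} (2023)

\bibitem{gsw} Gleixner, A.M., Steffy, D.E., Wolter, K.: Iterative refinement for linear programming. INFORMS Journal on Computing \textbf{28}(3), 449--464 (2016)

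\bibitem{gn} Graven, H., Nannicini, G.: Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419 (2026)

\bibitem{hinder} Hinder, O.: Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. Operations Research Letters \textbf{57} (2024)

\bibitem{hs} Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. Journal of the ACM \textbf{37}(4), 843--862 (1990)

\bibitem{jal} Jalilzadeh, A.: Primal-dual incremental gradient method for nonsmooth and convex optimization problems. arXiv:2011.02059 (2020)

\bibitem{ky} Kaushik, H.D., Yousefian, F.: A projection-free incremental gradient method for large-scale constrained optimization. arXiv:2006.07956 (2020)

\bibitem{kf} Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. Journal of Optimization Theory and Applications \textbf{188}, 192--219 (2021)

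\bibitem{lsz} Liu, S.C., Song, Z., Zhang, H., Zhang, L., Zhou, T.: Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In: International Colloquium on Automata, Languages, and Programming (2023)

\bibitem{nes} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{nggd} Nesterov, Y., Gasnikov, A., Guminov, S., Dvurechensky, P.: Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optimization Methods and Software \textbf{36}(4), 773--810 (2021)

\bibitem{rock76} Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Mathematics of Operations Research \textbf{1}(2), 97--116 (1976)

\bibitem{rock84} Rockafellar, R.T.: Network Flows and Monotropic Optimization. Wiley (1984)

\bibitem{stewart} Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra and its Applications \textbf{112}, 189--193 (1989)

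\bibitem{tardos} Tardos, \'E.: A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research \textbf{34}(2), 250--256 (1986)

\bibitem{vy} Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Mathematical Programming \textbf{74}, 79--120 (1996)
\end{thebibliography}
\end{document}
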